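# Spurious Breaks Caused by Normalization in High-Dimensional Functional Time Series Factor Models

Claude

*Autonomous unpublished manuscript*

This paper determines how often the normalization of daily loading estimates must create a break where none exists. It contains the sharp minimax answer, a rule that attains it, an extension of Borell's inequality on which the answer rests, and all proofs.

## 1 Introduction

Xu et al. (2026) observe $N$ curves on each of $T$ days, at $n$ points per curve. Because the data are curves, one day suffices to estimate the $N\times r$ loading matrix. Breaks can then be sought through

$$\hat d_t=N^{-1}\|\hat\Lambda_t-\hat\Lambda_{t-1}\|_F^2 .$$

Each estimate is determined only up to the signs of its columns, and the proof of their Theorem 2 takes these signs to be positive. This is harmless for one day, but a comparison needs two separate computations to agree. We ask: **which normalization agrees with itself most often, and how often does even the best one fail?**

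Let $v_q$ be the daily energy of factor $q$ relative to the noise. We show that the minimax probability that two consecutive estimates have opposite orientations, which forces $\hat d_t\ge2$, is asymptotically

$$\frac1\pi\arccos\prod_{q=1}^r\frac{nv_q}{1+nv_q}. \tag{1.1}$$

This has order $\sqrt{r/n}$, however large $N$ is. It is attained by orienting the estimated loading space with a random alternating form. For factors of similar strength and large $n$, making the first entry of each column positive creates spurious breaks $\sqrt r$ times as often. A whole sample can be kept free of reversals if and only if $r\log T=o(n)$, and no bounded memory of earlier days removes them.

Identification conventions are studied by Bai and Ng (2013). Hamilton et al. (2007) show that a poor normalization distorts inference, and Dym et al. (2024) prove that continuous normalizations often do not exist. The break estimators of Duan et al. (2023) avoid the issue by extracting factors once from the whole sample. We know of no earlier result that optimizes the probability of agreement over all normalizations.

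The closest mathematical result is the noise stability inequality of Borell (1985). Here it gives only a lower bound of order $n^{-1/2}$, while a Hermite expansion gives order $r/n$. Theorem 1 supplies the sharp inequality for functions that are odd in each of $r$ blocks. Its proof uses Bobkov's (1997) inequality and the probit transform of Bakry and Ledoux (1996). It tracks Owen's (1956) function, which is essentially the diagonal of the functional in the semigroup proof of Mossel and Neeman (2015). Our optimal rule applies the hyperplane rounding of Goemans and Williamson (1995) to Plücker coordinates. Agreement across many days is related to the problem of Mossel and O'Donnell (2005).

## 2 Model and normalization rules

In this section, we describe a model without breaks and the rules to be compared.

### 2.1 Data generation process

Collect the observations of day $t$ in the $N\times n$ matrix

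$$X_t=\Lambda F_t+U_t,\qquad t=1,\dots,T,\quad T\ge2,$$

where row $q$ of $F_t$ holds the values of the factor curve $f_{tq}$.

**Assumption 1.** The entries of $U_1,\dots,U_T$ are independent $N(0,1)$ variables, independent of the factors.

**Assumption 2.** (i) $n^{-1}F_tF_t^\top=\mathrm{diag}(v_{t1},\dots,v_{tr})$, where the $v_{tq}$ are nonrandom, lie in a fixed interval $[c_0,1/c_0]$, and satisfy $nv_{tq}\ge4$. (ii) The joint law of the factors is unchanged when any one curve $f_{tq}$ is replaced by $-f_{tq}$.

**Assumption 3.** $N\to\infty$, and $r+\log(nT)=o(N\eta^2)$ for a sequence $\eta\to0$.

Each of $r,n,T$ may be fixed or may grow, and Assumption 2 implies $r\le n$. Xu et al. (2026) also assume a diagonal daily Gram matrix. Random energies in the stated range are covered by conditioning on them. Assumption 2(ii) says that the curves do not reveal their own signs. It holds for independent symmetric scores and is needed only for lower bounds.

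Let $\mathcal L$ be the set of $\Lambda$ for which all singular values of $\Lambda/\sqrt N$ lie in $[1-\eta,1+\eta]$. Define

$$\epsilon_{tq}=(nv_{tq})^{-1/2},\qquad \theta_{st}=\arccos\prod_{q=1}^r\{(1+\epsilon_{sq}^2)(1+\epsilon_{tq}^2)\}^{-1/2}.$$

Then $\theta_{st}\asymp\sqrt{r/n}$.

### 2.2 Rules and their failures

A *rule* produces $\hat\Lambda_t$, with $\hat\Lambda_t^\top\hat\Lambda_t=NI_r$, as a measurable function of $t$, $X_t$ and a random seed. The seed is shared by all days and is independent of the data. A rule need not use principal components, and it may know the law of the factors.

Day $t$ is a *miss* if the largest principal angle between the column spaces of $\hat\Lambda_t$ and $\Lambda$ is at least $\pi/4$. There is a *reversal* at $t$ if $\det(\hat\Lambda_{t-1}^\top\hat\Lambda_t)<0$. The contraction $\hat\Lambda_{t-1}^\top\hat\Lambda_t/N$ then has a negative eigenvalue, so its trace is at most $r-1$ and $\hat d_t\ge2$. A reversal therefore looks at least as large as the replacement of a loading vector by an orthogonal one.

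Comparison $t$ *fails* if there is a reversal at $t$, or a miss at $t-1$ or $t$. Counting misses excludes rules that ignore the data. Let $K$ be the number of failed comparisons.

### 2.3 The volume rule

For $Q\in\mathbb R^{N\times r}$, put

$$\omega(Q)=\sum_{|J|=r}\gamma_J\det Q_J,$$

where $Q_J$ consists of the rows indexed by $J$ and the $\gamma_J$ are independent $N(0,1)$ variables. The seed consists of $\omega$ and an independent standard Gaussian $N\times(r-1)$ matrix $W$. On day $t$, the *volume rule* proceeds as follows.

1. Compute the leading $r$-dimensional eigenspace $V_t$ of $X_tX_t^\top$.
2. Project the columns of $W$ onto $V_t$ and apply Gram–Schmidt.
3. Add the last basis vector of $V_t$, with the sign that makes $\omega$ positive, and multiply the basis by $\sqrt N$.

## 3 Theoretical results

In this section, we first state the Gaussian inequality and then its statistical consequences. Assumptions 1–3 are in force in Theorems 2–5, and $\inf\sup$ means the infimum over rules of the supremum over $\Lambda\in\mathcal L$.

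### 3.1 A noise stability inequality

Call a function on $\mathbb R^{N\times r}$ *columnwise odd* if it changes sign whenever one column is negated.

**Theorem 1.** *Let $G,G'$ be $N\times r$ matrices whose pairs of entries $(G_{iq},G'_{iq})$ are independent standard bivariate normal vectors with correlations $\rho_q\in(0,1)$. For all measurable columnwise odd $g,g'$ with values in $[-1,1]$,*

$$E\,g(G)g'(G')\le\frac2\pi\arcsin(\rho_1\cdots\rho_r).$$

*For each $r$ and $\rho_1,\dots,\rho_r$, signs of alternating forms approach equality as $N\to\infty$.*

The case $r=1$ is Borell's inequality for odd functions. For $r\ge2$, a product of half-space signs gives only $\prod_q(2/\pi)\arcsin\rho_q$, which is not optimal.

### 3.2 The number of spurious breaks

**Theorem 2.** *We have*

$$\inf\sup E K=(1+o(1))\,\frac1\pi\sum_{t=2}^T\theta_{t-1,t},$$

*and the volume rule attains this value.*

With $T=2$ and $v_{tq}=v_q$, this is (1.1). The constant is exact even when $n$ is fixed or $r$ is proportional to $n$.

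For a rule with a negligible probability of missing, the worst-case average of $E\hat d_t$ is thus at least of order $\sqrt{r/n}$. This is compatible with the bound $O_p(1/\min\{N,n\})$ of Xu et al. (2026) for a single $t$, because reversals are rare but large.

### 3.3 The probability of at least one spurious break

From here to the end of Section 3, suppose that $v_{tq}=v_q$. Put $\kappa^2=\sum_q(nv_q)^{-1}$. Let $m_T\asymp\sqrt{\log T}$ be the expected maximum of $T$ independent $N(0,1)$ variables.

**Theorem 3.** *Let $p_T=\inf\sup P(K\ge1)$.*

*(i) If $r\log T/n\to0$, then $p_T=(1+o(1))\sqrt{2/\pi}\,m_T\kappa$, and the volume rule attains this value.*

*(ii) If $r\log T/n$ is bounded away from zero, so is $p_T$. If $r\log T/n\to\infty$, then $p_T\to1$.*

For fixed $r$, all other jumps of the volume rule are of smaller order. This gives the optimal false alarm probability of the statistic $\hat d_t$ itself.

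**Theorem 4.** *Fix $r$ and $\delta\in(0,2)$, and let $\log T=o(n)$. Then*

$$\inf\sup P\Big(\max_t\hat d_t>\delta\text{ or some day is a miss}\Big)=(1+o(1))\sqrt{2/\pi}\,m_T\kappa ,$$

*and the volume rule attains this value.*

### 3.4 Rules that use earlier days

A rule with *memory $L$* may compute $\hat\Lambda_t$, for $t\ge L$, from $X_{t-L+1},\dots,X_t$. For such rules $K$ counts the failed comparisons among $t=L+1,\dots,T$.

**Theorem 5.** *Over rules with memory $L\le T/2$,*

$$\inf\sup EK\asymp T\sqrt{r/n}\,L^{-3/2}.$$

We do not determine the constant here. None of our lower bounds applies to statistics that compare projection matrices, or to alignment with a reference estimated from the whole sample. The bounds measure the cost of doing without such devices.

### 3.5 Comparisons between sign conventions and the volume rule

One may wish to keep the principal axes and choose only their signs. Say that a column *flips* if its two consecutive estimates have a negative inner product, which again forces $\hat d_t\ge2$.

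**Proposition 1.** *Under Assumptions 1 and 2, fix $n,r$ and $v_1>\dots>v_r$. Let $T=2$, let $\Lambda$ have independent $N(0,1)$ entries, and let $N\to\infty$.*

*(i) If each axis is given a positive first entry, the probability that some column flips tends to*

$$1-\prod_{q=1}^r\Big(1-\frac1\pi\arccos\frac{nv_q}{1+nv_q}\Big).$$

*(ii) There is a rule that chooses only signs for which the upper limit of this probability is at most $2\sin\theta_{12}$.*

For large $n$ and similar energies, the limit in (i) is about $\sqrt r$ times (1.1). Part (ii), which adapts the rounding idea of Kindler et al. (2008), shows that the order $\sqrt{r/n}$ can be reached without rotating the axes.

As an example, take $n=100$, $r=5$ and energies close to one. Then (1.1) is about $0.10$, and the limit in (i) is about $0.20$. These are averages over the loadings, so a simulation with one fixed loading matrix may show far fewer flips or far more.

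## 4 Proofs

In this section, we fix notation and then prove the results in order, stating each lemma before its first use.

Write $\varphi,\Phi$ for the normal density and distribution function, $\nabla_q$ for the gradient in column $q$, and $s_{\min}$ for the least singular value. The letters $c,C$ denote positive constants. An event is *negligible* if its probability is at most $CT^2e^{-cN\eta^2}$, which is $o((nT)^{-k})$ for every $k$. We use four standard facts.

**(F1)** Let $Z$ be a standard Gaussian $k\times l$ matrix with $k\ge l$. Except with probability $3e^{-x^2/2}$, its singular values are within $\sqrt l+x$ of $\sqrt k$, and $\|Z\|_F\le\sqrt{kl}+x$ (Davidson and Szarek, 2001). We always take $x=\eta\sqrt N/2$.

**(F2)** Under the standard Gaussian measure, smooth $w:\mathbb R^N\to[0,1]$ satisfy $I(Ew)\le E\sqrt{I(w)^2+|\nabla w|^2}$, where $I=\varphi\circ\Phi^{-1}$ (Bobkov, 1997).

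**(F3)** Under the same measure, odd Lipschitz $w$ satisfy $E|\nabla w|\ge\sqrt{2/\pi}\,E|w|$. This follows from the coarea formula, Gaussian isoperimetry, and $I(p)\ge\sqrt{2/\pi}\,p$ for $p\le1/2$.

**(F4)** Centered jointly normal variables with correlation $\rho$ have opposite signs with probability $\pi^{-1}\arccos\rho$.

For subspaces $V,V'$ with orthonormal bases $Q,Q'$, put $\angle(V,V')=\arccos|\det Q^\top Q'|$. By the Cauchy–Binet formula,

$$E\,\omega(Q)\omega(Q')=\det Q^\top Q', \tag{A.1}$$

and this identity holds for all $N\times r$ matrices. Thus $\angle$ is an angle between lines in a Euclidean space, so it is a metric. Its cosine is the product of the cosines of the principal angles $\alpha_j$, which gives

$$\angle(V,V')\le\frac\pi2\Big(\sum_j\sin^2\alpha_j\Big)^{1/2}. \tag{A.2}$$

By (A.1) and (F4), two fixed spaces oriented by $\omega$ are reversed with probability at most $\angle(V,V')/\pi$.

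**Proof of Theorem 1:** Put $\rho=\prod_q\rho_q=\cos\theta$ and $a_q=\log\rho_q/\log\rho$, so that $\sum_qa_q=1$. Let $\mathcal P_\tau$ be the Ornstein–Uhlenbeck semigroup with generator

$$\mathcal A=\sum_qa_q(\Delta_q-x_q\cdot\nabla_q).$$

If $e^{-2\tau_0}=\rho$, then $Eg(G)g'(G')=E[\mathcal P_{\tau_0}g\,\mathcal P_{\tau_0}g']$. By the Cauchy–Schwarz inequality, it suffices to show that $E(\mathcal P_{\tau_0}g)^2\le1-2\theta/\pi$. Scaling $g$ and passing to a limit, we may assume that $\sup|g|<1$.

Let $h=h_\tau=\Phi^{-1}((1+\mathcal P_\tau g)/2)$ and $\Gamma=\sum_qa_q|\nabla_qh|^2$. The function $h$ is columnwise odd and satisfies $\partial_\tau h=\mathcal Ah-h\Gamma$. It and its spatial derivatives are bounded, locally uniformly in $\tau>0$, which justifies the differentiations below. Define

$$J(x,u)=\int_0^u\frac{e^{-(1+y^2)x^2/2}}{1+y^2}\,dy .$$

Since $J_x=-e^{-x^2/2}\int_0^{ux}e^{-y^2/2}dy$, we have

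$$J_{xx}+xJ_x=-ue^{-(1+u^2)x^2/2},\qquad J(x,1)=\frac\pi4\{1-(2\Phi(x)-1)^2\}. \tag{A.3}$$

For a positive function $u=u(\tau)$ to be chosen, put

$$b=1+u^2,\quad A=Ee^{-bh^2/2},\quad H=E[e^{-bh^2/2}\Gamma],\quad M(\tau)=EJ(h_\tau,u(\tau)).$$

Gaussian integration by parts and (A.3) give

$$M'=-E[(J_{xx}+hJ_x)\Gamma]+u'A/b=uH+u'A/b. \tag{A.4}$$

Fix all columns except column $q$. By oddness, $\Phi(\sqrt b\,h)$ has mean $1/2$ in that column. Apply (F2) to it, average over the other columns, and use the Cauchy–Schwarz inequality:

$$1\le\Big(E\,e^{-bh^2/2}\sqrt{1+b|\nabla_qh|^2}\Big)^2\le A\Big(A+bE[e^{-bh^2/2}|\nabla_qh|^2]\Big).$$

Averaging over $q$ with weights $a_q$ gives $bH\ge1/A-A$. If $u'\ge u$, then (A.4) yields

$$M'\ge\frac1b\Big\{\frac uA+(u'-u)A\Big\}\ge\frac2b\sqrt{u(u'-u)}. \tag{A.5}$$

The last expression does not involve $g$. Write $z=e^{-2\tau}\in[\rho,1)$ and $k=\rho\sqrt{1-\rho^2}$, and choose

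$$u^2=\frac{\rho^2(1-z)}{z(z-\rho^2)}.$$

Then $u(\tau_0)=1$, and direct calculation gives

$$\frac{u'}u=1+\frac{z(1-\rho^2)}{(1-z)(z-\rho^2)},\qquad \sqrt{u(u'-u)}=\frac{k}{z-\rho^2},\qquad b=\frac{(z-\rho^2)^2+k^2}{z(z-\rho^2)}.$$

Integrate (A.5) over $(0,\tau_0]$, using $M\ge0$ and $d\tau=-dz/(2z)$:

$$M(\tau_0)\ge\int_\rho^1\frac{k\,dz}{(z-\rho^2)^2+k^2}=\arctan\frac{\sqrt{1-\rho^2}}\rho-\arctan\sqrt{\frac{1-\rho}{1+\rho}}=\frac\theta2 .$$

By (A.3), $M(\tau_0)=(\pi/4)\{1-E(\mathcal P_{\tau_0}g)^2\}$. This proves the inequality.

For sharpness, take $g=g'=\operatorname{sgn}\omega$. By (A.1) and (F4), the average of $Eg(G)g(G')$ over $\omega$ is

$$\frac2\pi E\arcsin\frac{\det G^\top G'}{\sqrt{\det G^\top G\,\det G'^\top G'}},$$

which tends to $(2/\pi)\arcsin\rho$ by the law of large numbers. For each $N$, some realization of $\omega$ does at least as well as the average. ∎

For the remaining proofs, put

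$$D_t=\mathrm{diag}(\epsilon_{tq}),\quad Z_t=U_tF_t^\top D_t,\quad G_t=\Lambda+Z_tD_t,\quad R_t=U_t(I_n-F_t^\top D_t^2F_t).$$

The rows of $D_tF_t$ are orthonormal. Hence, given the factors, $Z_t$ is standard Gaussian and independent of $R_t$, and

$$X_t=G_tF_t+R_t,\qquad X_tX_t^\top=G_tD_t^{-2}G_t^\top+R_tR_t^\top. \tag{A.6}$$

Let $V_0$ be the column space of $\Lambda$, put $\epsilon_{0q}=0$, and let $\Pi_t$ be the projection onto $V_t$.

**Lemma C.1.** *Let $\Lambda$ be standard Gaussian and independent of everything else, and fix a rule. There are random signs $o_t$ with the following properties.*

*(i) Conditionally on auxiliary variables independent of $(\Lambda,G_1,\dots,G_T)$, there are columnwise odd functions $g_t$ such that, given $(\Lambda,G_1,\dots,G_T)$, the $o_t$ are independent with means $g_t(G_t)$.*

*(ii) Outside a negligible event, $\Lambda\in\mathcal L$, and $o_s\ne o_t$ with $s<t$ implies that some comparison in $(s,t]$ fails.*

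**Proof of Lemma C.1:** By Assumption 2(ii), we may write $F_t=S_t\tilde F_t$. Here $(\tilde F_t)$ is a copy of $(F_t)$, and the $S_t$ are uniform diagonal sign matrices, independent of each other and of $(\tilde F_t)$. Condition on $(\tilde F_t)$ and the seed. The law of $(Z_t,R_t)$ given $S_t$ does not depend on $S_t$, so all the $Z_t,R_t,S_t$ are independent.

Set $o_t=\operatorname{sgn}\det(G_t^\top\hat\Lambda_t)$, tossing an independent coin when the determinant vanishes. By (A.6), these signs are conditionally independent, with mean functions

$$g_t(x)=E\operatorname{sgn}\det\{x^\top\hat\Lambda_t(xS_t\tilde F_t+R_t)\}.$$

For a diagonal sign matrix $S$, the product $SS_t$ has the law of $S_t$. Hence $g_t(xS)=\det(S)g_t(x)$, which proves (i).

For (ii), note that adding a matrix of norm less than $s_{\min}(B)$ to $B$ preserves the sign of $\det B$. Put $o_t^*=\operatorname{sgn}\det(\Lambda^\top\hat\Lambda_t)$. If neither $s$ nor $t$ is a miss, then

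$$s_{\min}(\hat\Lambda_s^\top\Pi_0\hat\Lambda_t)>N/2>\|\hat\Lambda_s^\top(I-\Pi_0)\hat\Lambda_t\|_2 ,$$

and therefore

$$\operatorname{sgn}\det(\hat\Lambda_s^\top\hat\Lambda_t)=o_s^*o_t^*. \tag{A.7}$$

So $o^*$ is constant along any run of comparisons that do not fail.

Outside a negligible event, (F1) gives $\Lambda\in\mathcal L$ and $\|Z_tD_t\|_2\le(1+\eta)\sqrt N/2$. If $t$ is not a miss, then $s_{\min}(\Lambda^\top\hat\Lambda_t)>(1-\eta)N/\sqrt2$. For large $N$ it follows that $o_t=o_t^*$, which proves (ii). ∎

**Lemma C.2.** *Uniformly in $\Lambda\in\mathcal L$, outside a negligible event, for all $0\le s<t\le T$,*

$$\|\Pi_t-\Pi_0\|_2\le\tfrac12,\qquad\|\Pi_t-\Pi_0\|_F\le C\sqrt{r/n},\qquad\angle(V_s,V_t)\le(1+o(1))\theta_{st}.$$

**Proof of Lemma C.2:** We first treat the column spaces of the $G_t$, with $G_0=\Lambda$. Let $B=N^{-1/2}(\Lambda,Z_s,Z_t)$, omitting the middle block if $s=0$. Apply (F1) to the Gaussian blocks and to their projections onto $V_0$. It shows that all singular values of $B$ are $1+O(\eta)$.

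The column spaces of $G_s$ and $G_t$ are the images under $B$ of those of $(I,D_s,0)^\top$ and $(I,0,D_t)^\top$. The latter two spaces have principal cosines

$$\{(1+\epsilon_{sq}^2)(1+\epsilon_{tq}^2)\}^{-1/2}\ge4/5 .$$

The $j$th smallest principal sine of a pair $V,V'$ equals

$$\min_{V''\subset V,\ \dim V''=j}\ \max_{0\ne x\in V''}\operatorname{dist}(x,V')/|x| .$$

Thus $B$ multiplies each principal sine by $1+O(\eta)$, and it does the same to $y=-\sum_j\log\cos^2\alpha_j$. The function $\arccos e^{-y/2}$ is increasing and concave and vanishes at zero. Hence the $\angle$-distance between the images is at most $(1+O(\eta))\theta_{st}$. For $s=0$, the principal sines are at most $(1+O(\eta))/\sqrt5$, and their squares sum to $O(r/n)$.

We next compare $V_t$ with the column space of $G_t$, dropping the index $t$. Let $O$ and $O_\perp$ be orthonormal bases of that column space and of its complement. By (A.6), the leading $r$ eigenvalues of $XX^\top$ are at least $\mu=(1-O(\eta))Nn\min_qv_q$. Since $nv_q\ge4$, for large $N$ we have

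$$\|R\|_2^2\le\{(1+\eta)\sqrt N+\sqrt n\}^2\le\mu/2 .$$

A leading eigenvector $\xi$ with eigenvalue $\mu'$ satisfies

$$(\mu'I-O_\perp^\top RR^\top O_\perp)O_\perp^\top\xi=O_\perp^\top RR^\top O\,O^\top\xi .$$

The matrix $Q$ of leading eigenvectors therefore obeys $\|O_\perp^\top Q\|_F\le2\|O_\perp^\top RR^\top O\|_F/\mu$.

Given $G$ and $F$, the matrix $O_\perp^\top RR^\top O$ is distributed as $Y_1Y_2$, for independent standard Gaussian matrices of sizes $(N-r)\times(n-r)$ and $(n-r)\times r$. Apply (F1) to $Y_2$ and to the restriction of $Y_1$ to the range of $Y_2$. This gives

$$\|O_\perp^\top Q\|_F\le\frac{C\sqrt N(\sqrt{nr}+\eta\sqrt N)}{Nn}=o(\sqrt{r/n}).$$

The lemma follows from (A.2) and the triangle inequality. ∎

**Proof of Theorem 2:** Draw $\Lambda$ as in Lemma C.1. After their columns are standardized, $G_{t-1}$ and $G_t$ satisfy the hypothesis of Theorem 1 with $\prod_q\rho_q=\cos\theta_{t-1,t}$. Hence

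$$P(o_{t-1}\ne o_t)=\tfrac12\{1-Eg_{t-1}(G_{t-1})g_t(G_t)\}\ge\theta_{t-1,t}/\pi .$$

Sum over $t$ and apply Lemma C.1(ii). Since $K\le T$, the supremum over $\mathcal L$ is at least the Gaussian average minus $T$ times a negligible probability. This proves the lower bound.

By Lemma C.2, the volume rule has no miss outside a negligible event. Given the data, its probability of a reversal at $t$ is at most $\angle(V_{t-1},V_t)/\pi$. The same lemma now gives the upper bound. ∎

**Proof of Theorem 3:** For the lower bounds, draw $\Lambda$ and condition as in Lemma C.1(i). Write $D=\mathrm{diag}(\epsilon_q)$ for the common value of the $D_t$. Define $h_t$ by

$$2\Phi(h_t(\lambda))-1=Eg_t(\lambda+ZD).$$

It is smooth and columnwise odd, and $P(o_t=1\mid\Lambda)=\Phi(h_t(\Lambda))$.

Put $\zeta=(1+g_t(\lambda+ZD))/2$. Then $\epsilon_q\nabla_q\Phi(h_t)$ is column $q$ of $E[\zeta Z]$. Among $[0,1]$-valued functions of $Z$ with mean $\Phi(h_t)$, the indicator of a half-space maximizes $\|E[\zeta Z]\|_F$, with value $\varphi(h_t)$. Therefore

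$$\sum_q\epsilon_q^2|\nabla_qh_t|^2\le1. \tag{A.8}$$

Put $a=\sqrt{2/\pi}\,\kappa$ and $\psi(x)=1-\Phi(x)^T-\Phi(-x)^T$. The function $\psi$ is even and decreases on $[0,\infty)$. Define

$$B=\int_0^\infty\psi(y)ae^{-ay}dy,\qquad\chi(x)=\int_0^\infty\{B-\psi(x+y)\}e^{-ay}dy\quad(x\ge0).$$

Then $\chi(0)=0$, $\chi'\ge0$ and $\chi'-a\chi=\psi-B$. Extend $\chi$ to an odd function and let $w=\chi(h_t)$. Using (A.8), Jensen's inequality, and (F3) in each column, we obtain

$$E\chi'(h_t)\ge E\Big(\sum_q\epsilon_q^2|\nabla_qw|^2\Big)^{1/2}\ge\Big(\sum_q\epsilon_q^2(E|\nabla_qw|)^2\Big)^{1/2}\ge aE|w| .$$

Hence $E\psi(h_t)\ge B$. By symmetry, $E\Phi(\pm h_t)^T\le(1-B)/2$. Hölder's inequality now gives

$$P(o_1=\dots=o_T)=E\prod_t\Phi(h_t)+E\prod_t\Phi(-h_t)\le1-B .$$

Thus $p_T\ge B$, up to a negligible term.

We have $\int_0^\infty\psi=m_T$ and $\psi(x)\le\min\{1,Te^{-x^2/2}\}$. It follows that $B\ge am_T-a^2(1+\log T)$, which is the lower bound in (i).

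Also $B\ge\psi(x)(1-e^{-ax})$ for every $x\ge0$. At $x=\sqrt{\log T}$, the value $\psi(x)$ is positive for each $T\ge2$ and tends to one as $T\to\infty$. Since $r\le n$, the condition $r\log T/n\to\infty$ forces $T\to\infty$. This proves (ii).

For the upper bound in (i), fix data satisfying Lemma C.2. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we have $\theta_{0t}\le\kappa$ and $\theta_{st}\le\sqrt2\kappa$. Choose orthonormal bases $Q_t$ of $V_t$ with $Q_0^\top Q_t$ symmetric and positive definite. Put

$$c_t=\det Q_0^\top Q_t=1-O(\kappa^2),\qquad Y_t=\omega(Q_t)/c_t-\omega(Q_0)\quad(t\ge1).$$

By (A.1), the Gaussian vector $(Y_t)$ is independent of $\omega(Q_0)\sim N(0,1)$. By (A.7), $\det Q_s^\top Q_t>0$. A reversal therefore occurs only if the $\omega(Q_t)$ do not all have the same sign, that is, only if $-\omega(Q_0)\in[\min_tY_t,\max_tY_t]$. This event has probability at most $\sqrt{2/\pi}\,E\max_tY_t$. Moreover,

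$$\{E(Y_s-Y_t)^2\}^{1/2}\le\angle(V_s,V_t)+O(\kappa^2)\le(1+o(1))\sqrt2\kappa .$$

The Sudakov–Fernique inequality states that a centered Gaussian vector with smaller mean squared increments has a smaller expected maximum. Comparison with independent normal variables gives $E\max_tY_t\le(1+o(1))\kappa m_T$. ∎

**Proof of Theorem 4:** A reversal forces $\hat d_t\ge2$, so Theorem 3 gives the lower bound. Put $\beta=\kappa\sqrt{\log T}\to0$. It remains to show that, for the volume rule, the probability of $\max_t\hat d_t>\delta$ without any reversal is $o(\beta)$.

Keep the data and the bases of the preceding proof. They satisfy $\|Q_t-Q_0\|_F\le C\kappa$, which settles the case $r=1$.

For $r\ge2$, let $A_t=Q_t^\top W$. Let $O(A)\in SO(r)$ have as its first $r-1$ columns the Gram–Schmidt orthonormalization of $A$. Then

$$\hat\Lambda_t=\sqrt N\,Q_tO(A_t)\,\mathrm{diag}(1,\dots,1,\operatorname{sgn}\omega(Q_t)). \tag{A.9}$$

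The squared distance from a column of $A_0$ to the span of the other columns is $\chi^2_2$. Hence $P(s_{\min}(A_0)\le\beta^{2/3})\le C\beta^{4/3}$. Gaussian tail bounds give

$$P\Big(\max_t\|A_t-A_0\|_F>\beta^{3/4}\Big)\le CT^{1-c\beta^{-1/2}}=o(\beta).$$

Write $A=O\binom{R}{0}$ with $R$ upper triangular, and differentiate. The skew matrix $O^\top\dot O$ agrees below the diagonal with $O^\top\dot AR^{-1}$, so $\|\dot O\|_F\le\sqrt2\|\dot A\|_F/s_{\min}(A)$.

Outside the two exceptional events, integration along the segment from $A_0$ to $A_t$ gives $\max_t\|O(A_t)-O(A_0)\|_F\le C\beta^{1/12}$. If there is no reversal, the last factor in (A.9) is constant, so $\max_t\hat d_t=o(1)$. ∎

**Proof of Theorem 5:** Merge days $(j-1)L+1,\dots,jL$ into one day with $nL$ grid points. The merged days satisfy Assumptions 1–3, and $\hat\Lambda_{jL}$ is a rule for them. By Lemma C.1(i) and Theorem 1, consecutive merged signs differ with probability at least $c\sqrt{r/(nL)}$.

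Outside a negligible event, different signs imply a miss at $jL$ or $(j+1)L$, or else $o^*_{jL}\ne o^*_{(j+1)L}$. In either case (A.7) shows that some comparison in $(jL,(j+1)L]$ fails. There are at least $T/(3L)$ such disjoint intervals, which proves the lower bound.

For the upper bound, take weights $w_j\propto j(L+1-j)$, for $0\le j\le L+1$, that sum to one. They satisfy

$$\sum_{j=1}^{L+1}(w_j-w_{j-1})^2=\frac{12}{L(L+1)(L+2)}.$$

Apply steps 2 and 3 of the volume rule to the leading $r$-dimensional eigenspace of $\bar\Pi_t=\sum_{j=1}^Lw_j\Pi_{t+1-j}$. By (A.6), the $\Pi_t$ with $t\ge1$ are independent and identically distributed. The differences of the weights sum to zero, so Lemma C.2 gives

$$E\|\bar\Pi_t-\bar\Pi_{t-1}\|_F^2\le12L^{-3}E\|\Pi_1-\Pi_0\|_F^2\le CL^{-3}r/n .$$

On the event of that lemma, the quadratic form of $\bar\Pi_t$ is at least $3/4$ on unit vectors in $V_0$ and at most $1/4$ on unit vectors in $V_0^\perp$. So $r$ eigenvalues lie in $[3/4,1]$ and the others lie in $[0,1/4]$. Each unit vector in $V_0$ then has squared projection at least $2/3$ on the leading eigenspace, so there is no miss.

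The spectral gap is at least $1/2$. By the sine theorem of Davis and Kahan (1970), the principal sines between consecutive leading eigenspaces have Euclidean norm at most $2\|\bar\Pi_t-\bar\Pi_{t-1}\|_F$. By (A.2), the conditional probability of a reversal is at most $\|\bar\Pi_t-\bar\Pi_{t-1}\|_F$. Taking expectations and summing over $t$ completes the proof. ∎

**Proof of Proposition 1:** As $N\to\infty$, $N^{-1}X_t^\top X_t-(F_t^\top F_t+I_n)\to0$ in probability. The leading eigenvalues of $F_t^\top F_t+I_n$ are simple, and their eigenvectors are proportional to the rows of $F_t$. Hence the $q$th unit principal axis $\xi_{tq}$ is, up to sign and an $o_p(1)$ error, the normalized $q$th column of $G_t$. Choose representatives with $\xi_{1q}^\top\xi_{2q}\ge0$. Then $\xi_{1q}^\top\xi_{2q'}$ tends to $nv_q/(1+nv_q)$ if $q=q'$, and to zero otherwise.

(i) The law of the data is invariant under rotations of $\mathbb R^N$. We may therefore replace the first coordinate vector by an independent standard Gaussian vector $w$. The pairs $(w^\top\xi_{1q},w^\top\xi_{2q})$ are asymptotically independent normal pairs with the correlations above, and (F4) gives the result.

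(ii) Let the seed be a Poisson process of points $(W,y,z)\in\mathbb R^{N\times r}\times(0,\infty)^2$, with standard Gaussian intensity in $W=(w_1,\dots,w_r)$ and Lebesgue intensity in $(y,z)$. Put $\ell_t(W)=\prod_q(w_q^\top\xi_{tq})^2$, which has mean one and does not depend on the signs of the axes. On day $t$, select the point with the least $z$ among those with $y\le\ell_t(W)$. Give axis $q$ the sign that makes its inner product with $w_q$ positive.

Condition on the data. Let $\mathcal S$ be the set of $W$ with $(w_q^\top\xi_{1q})(w_q^\top\xi_{2q})>0$ for all $q$, and put $\alpha=E[\min(\ell_1,\ell_2)1_{\mathcal S}]$. Then $E\max(\ell_1,\ell_2)\le2-\alpha$. With probability at least $\alpha/(2-\alpha)\ge1-2(1-\alpha)$, both days select the same point and its $W$ lies in $\mathcal S$. In that case no column flips. Finally,

$$\prod_q\xi_{1q}^\top\xi_{2q}\le E[\sqrt{\ell_1\ell_2}\,1_{\mathcal S}]\le\sqrt{\alpha(2-\alpha)}.$$

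The left side tends to $\cos\theta_{12}$, so $1-\alpha\le\sin\theta_{12}+o_p(1)$. ∎
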